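# Conditional extreme quantiles: approximation in total variation and exact conditions for a Gaussian limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the upper tail of a response given a covariate in a metric space. From the data we select responses whose largest values are close in total variation to those of an independent sample from the conditional distribution at the point of interest. The error is controlled by an observable statistic. For heavy tails and any distribution of the covariate, we then determine exactly when the Gaussian limit known for kernel estimators of extreme conditional quantiles can be attained by a regular estimator. Whenever it can, the approximation in total variation holds too, and our estimator attains the limit. Hill and Weissman type estimators follow.

## 1. Introduction

Consider $n$ independent observations $(X_i,Y_i)$ of a pair $(X,Y)$, where $Y$ is real and $X$ belongs to a metric space $(E,d)$. Fix $x\in E$. The quantity of interest is the quantile $q(\alpha_n|x)$ that $Y$ exceeds with probability $\alpha_n\to0$ given $X=x$.

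Gardes and Girard (2011, 2012, Theorem 2) studied a kernel estimator $\hat q_n$ with bandwidth $h$, for heavy tails with index $\gamma(x)$ under Lipschitz conditions. They proved that, for all $\tau_1>\dots>\tau_J>0$,
$$
\left\{\sqrt k\left(\frac{\hat q_n(\tau_j\alpha_n|x)}{q(\tau_j\alpha_n|x)}-1\right)\right\}_{j\le J}\xrightarrow{d}\mathcal N(0,\gamma^2(x)\Sigma),\qquad \Sigma_{j,j'}=1/\tau_{j\wedge j'}. \tag{1}
$$
We use the normalization of their 2012 paper: $k=n\alpha_n(\mathbb EK)^2/\mathbb EK^2$, where $K$ is the kernel weight of $X$. With $\varphi_x(h)=\mathbb P(d(x,X)\le h)$, their hypotheses imply $k\to\infty$ and
$$
k\le n\alpha_n\varphi_x(h),\qquad \sqrt k\,h\log(1/\alpha_n)\to0. \tag{2}
$$

Later work treats other domains of attraction (Daouia *et al.*, 2013), more general extrapolation formulas (Gardes and Stupfler, 2019) and dependent data (Daouia *et al.*, 2023; Bladt *et al.*, 2025). These papers use one window at all levels of the response and give sufficient conditions. The product in (2) reappears, for instance, in Lemma 1 of Bladt *et al.* (2025). Smaller biases are available for Euclidean covariates under second-order differentiability (Daouia *et al.*, 2023; Li and Peng, 2026). That setting is not comparable with ours.

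Here we strengthen the conclusion (1) to an approximation in total variation of all the largest observations. We also replace (2) by conditions that are necessary and sufficient for each given distribution of $(X,Y)$. The necessity covers all regular estimators, and the conditions are equivalent to the convergence to zero of a statistic computed from the data.

Approximating the responses of nearest neighbours by an ideal conditional sample is a known idea, see (Falk *et al.*, 2004, Theorem 3.5.2), (Bugni *et al.*, 2026) and, for extremes, (Gardes *et al.*, 2010). Those neighbours are selected from the covariates alone. We select them anew among the exceedances of successive thresholds. The use of successive empirical quantiles comes from rare event simulation (Au and Beck, 2001; Cérou *et al.*, 2012), and the accumulation of local hazards goes back to (Beran, 1981). Regularity is understood in the spirit of (Hájek, 1970), and the necessity proof uses least favourable perturbations as in (Donoho and Liu, 1991).

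## 2. Notations and assumptions

Let $\bar F(y|x')=\mathbb P(Y>y|X=x')$, $\Lambda(y|x')=-\log\bar F(y|x')$ and $q(p|x)=\inf\{y:\bar F(y|x)\le p\}$. We abbreviate $\Lambda(y)=\Lambda(y|x)$, $q(p)=q(p|x)$, $D=d(x,X)$ and $L=\log(1/\alpha_n)$. Two assumptions are used.

**(H1)** There are $u>0$ and $\kappa\ge1$ such that $\Lambda$ is finite, continuous and strictly increasing on $[u,\infty)$ and, whenever $d(x,x')\le1/\kappa$ and $z>y\ge u$,
$$
|\Lambda(u|x')-\Lambda(u)|\le\kappa d(x,x'),\qquad
\left|\frac{\Lambda(z|x')-\Lambda(y|x')}{\Lambda(z)-\Lambda(y)}-1\right|\le\kappa d(x,x').
$$

**(H2)** $\Lambda$ has a continuous positive derivative on $[u,\infty)$, and $y\Lambda'(y)\to1/\gamma(x)\in(0,\infty)$ as $y\to\infty$.

Gardes and Girard assume in their (A1)–(A2) that
$$
\Lambda(y|x')=-\log c(x')+\int_1^y\left(\frac1{\gamma(x')}-\varepsilon(v|x')\right)\frac{dv}v ,
$$
where $\varepsilon$ is continuous in $v$ and tends to zero, and $\log c$, $1/\gamma$ and $\varepsilon(v|\cdot)$ are Lipschitz. As in the proof of Lemma 1 of their 2012 paper, we take the last bound to be uniform in $v\ge1$. Then (H1) and (H2) hold for $u$ large, since the integrand at $x$ is eventually bounded away from zero. Note that (H1) implies
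$$
|\Lambda(y|x')-\Lambda(y)|\le\kappa d(x,x')(1+\Lambda(y)),\qquad y\ge u,\quad d(x,x')\le 1/\kappa. \tag{3}
$$

**The estimator.** It depends only on $\alpha_n$ and on a number $k=k_n\ge1$. Put
$$
R(y,h)=\#\{i:Y_i>y,\ d(x,X_i)\le h\},
$$
$$
l_0=\lfloor\tfrac12\log_2(1/\alpha_n)\rfloor,\qquad A_l=2^{-l}/\alpha_n,\qquad s_l=\lceil k(A_l-1)\rceil .
$$
The *nearest exceedances* of $y$ are the observations with $Y_i>y$, ranked by $d(x,X_i)$ with ties broken by index. We construct thresholds $y_l$ that estimate $q(2^{-l})$.

1. Let $M_*$ be the largest integer $m\ge1$ with $R(-\infty,\sqrt k/m)\ge2^{l_0}m$. Let $y_{l_0}$ be the $M_*$th largest response among the $2^{l_0}M_*$ nearest neighbours of $x$. Set $l=l_0$.
2. If $R(y_l,\sqrt k/s_l)\ge s_l$, set $\hat l=l$ and stop.
3. Otherwise, let $M_l$ be the largest integer $m\ge1$ with $R(y_l,\sqrt k/m)\ge2m$. Let $y_{l+1}$ be the $M_l$th largest response among the $2M_l$ nearest exceedances of $y_l$. Increase $l$ by one and return to step 2.

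The construction *fails* if one of these integers does not exist, or if it arrives at a level with $A_l<2$. Otherwise, let $Z_1\ge Z_2\ge\cdots$ be the responses of the $s_{\hat l}$ nearest exceedances of $y_{\hat l}$. We treat them as the largest values in a sample of size $\hat N=2^{\hat l}s_{\hat l}$, and define
$$
\tilde q_n(p|x)=Z_{\lfloor\hat Np\rfloor+1},\qquad \tilde{\bar F}_n(y|x)=\#\{j:Z_j>y\}/\hat N .
$$
The accuracy of the construction is measured by the statistics
$$
V_l=k\left(\frac{l_0}{M_*}+\sum_{i=l_0}^{l-1}\frac1{M_i}\right),\qquad V=V_{\hat l}+\frac k{s_{\hat l}} .
$$
In case of failure we set $V=\infty$ and $\hat N=1$. Undefined order statistics are set to zero. Since $k(A_{\hat l}-1)\le s_{\hat l}\le kA_{\hat l}$, in the absence of failure
$$
1-V\le\hat N\alpha_n/k\le1. \tag{4}
$$

## 3. Main results

Given $\hat N$, let $Y^*_1\ge Y_2^*\ge\cdots$ be the ordered values of $\hat N$ independent variables with survival function $\bar F(\cdot|x)$. Denote by $\Delta_n(r)$ the total variation distance between the laws of $(\hat N,Z_1,\dots,Z_r)$ and $(\hat N,Y^*_1,\dots,Y^*_r)$. Our first result is nonasymptotic. It requires neither heavy tails nor any condition on the law of $X$.

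**Theorem 1.** *Suppose (H1) holds and $\alpha_n\le e^{-6}\bar F(u|x)^2$. For all $0<\delta\le1/(4\kappa^2)$ and all integers $r$ with $k\le r\le k/(2\delta)$,*
$$
\Delta_n(r)\le\mathbb P(V>\delta)+23\,\kappa\sqrt{\delta r/k}.
$$

From now on, $\alpha_n\to0$ and $k\to\infty$. If $V\to0$ in probability, every weak limit theorem for the $O(k)$ largest values of an independent sample, valid for all sample sizes equivalent to $k/\alpha_n$, thus applies to the $Z_j$. To describe when this happens, introduce
$$
\nu_n(p,h)=n\,\mathbb P(D\le h,\ Y>q(p)),\qquad b_n(p)=\inf\{h>0:\ h\,\nu_n(p,h)\ge\sqrt k\},
$$
and the two conditions

**(C1)** $\displaystyle\liminf_{n\to\infty}\nu_n(\alpha_n,\epsilon/\sqrt k)/k\ge1$ for every $\epsilon>0$;

**(C2)** $\displaystyle\lim_{A\to\infty}\limsup_{n\to\infty}I_n(A)=0$, where $\displaystyle I_n(A)=\sqrt k\int_{A\alpha_n}^1b_n(p)\frac{dp}p$.

The first asks that a ball of radius $o(k^{-1/2})$ contain about $k$ exceedances of $q(\alpha_n)$, or more. The second replaces the term $h\log(1/\alpha_n)=\int_{\alpha_n}^1h\,dp/p$ in (2) by the integral of a radius that shrinks as exceedances become more numerous.

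A converse must exclude procedures tailored to one distribution, such as the true quantile plus Gaussian noise. Let $P$ be the law of $(X,Y)$, and let $\mathrm{KL}$ be the Kullback–Leibler divergence. A sequence of laws $(P_n)$, with cumulative hazards $\Lambda_n$ at $x$, is a *local alternative* if:

- $n\,\mathrm{KL}(P_n,P)=O(1)$;
- all $P_n$ satisfy (H1) with the same $u$ and a common constant $\kappa'$;
- $\Lambda_n(u)=\Lambda(u)$, and $\Lambda_n$ is continuously differentiable on $[u,\infty)$ with $\Lambda_n'/\Lambda'\to1$ uniformly there.

The constant sequence $P_n=P$ is one of them. An estimator is *regular* if it satisfies (1), for all $J$ and $\tau_j$, along every local alternative, with the centering given by the quantiles of $P_n$.

**Theorem 2.** *Suppose (H1) and (H2) hold. The following statements are equivalent.*

1. *(C1) and (C2) hold.*
2. *$V\to0$ in probability.*
3. *Along every local alternative, $\hat N\alpha_n/k\to1$ in probability and $\Delta_n(r)\to0$ for all $r=O(k)$.*
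4. *The estimator $\tilde q_n$ is regular. In particular, it satisfies (1).*
5. *There exists a regular estimator.*

If $P$ satisfies (A1)–(A2) of Gardes and Girard, so do the alternatives used to prove necessity. The conditions therefore cannot be weakened within their model. Even the constant 1 in (C1) is exact. The next result compares (C1)–(C2) with (2).

**Corollary 1.** *Suppose (H1) holds.*

*(a) Condition (2) implies (C1)–(C2).*

*(b) If $\varphi_x(2t)=O(\varphi_x(t))$ as $t\to0$, then (C1)–(C2) hold as soon as $k\le n\alpha_n\varphi_x(h)$, $\sqrt k\,h\to0$ and $h\log\alpha_n\to0$.*

*(c) If $\varphi_x(t)\asymp t^{\xi}$ with $\xi>0$, and $n\alpha_n\ge(\log n)^{\xi+2}$, then (C1)–(C2) hold if and only if $k=o\big((n\alpha_n)^{2/(\xi+2)}\big)$.*

*(d) If $-\log\varphi_x(t)\asymp t^{-a}$ with $a>0$, there is a constant $C_0$ such that, when $\log(n\alpha_n)\ge C_0(\log n)^{a/(a+1)}$, (C1)–(C2) hold if and only if*
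$$
\sqrt k\int_{\log(n\alpha_n)}^{\log n}w^{-1/a}\,dw\to0 .
$$

In case (c), condition (2) only allows $k=o\big((n\alpha_n/L^\xi)^{2/(\xi+2)}\big)$. This loss belongs to the kernel estimator itself. Take $X$ uniform on $[0,1]$, $x=0$ and $\bar F(y|x')=y^{-1-x'}$. The responses in a uniform window of width $h$ have survival function $y^{-1}(1-y^{-h})/(h\log y)$. When $hL\to0$, the corresponding quantile of order $\alpha_n$ is $q(\alpha_n)\{1-(1/2+o(1))hL\}$. The empirical quantile of the window therefore satisfies (1) only if $\sqrt k\,hL\to0$.

Case (d) is typical of Gaussian processes (Li and Shao, 2001). There, (2) amounts to replacing the integrand by its maximum. For $a=2/3$, which corresponds to integrated Brownian motion, (2) requires $\log(n\alpha_n)\gg(\log n)^{2/3}$. Our estimator has a Gaussian limit for suitable $k$ as soon as $\log(n\alpha_n)\ge C_0(\log n)^{2/5}$. For $a\ge1$, as for Brownian motion, and $\alpha_n=n^{-c}$ with $0<c<1$, no regular estimator exists for any $k\to\infty$.

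We finally turn to tail probabilities and extrapolation. With $\hat k=\lfloor\hat N\alpha_n\rfloor$, the analogues of the estimators of (Hill, 1975) and (Weissman, 1978) are
$$
\tilde\gamma_n(x)=\frac1{\hat k}\sum_{j=1}^{\hat k}\log\frac{Z_j}{Z_{\hat k+1}},\qquad
\tilde q_n^{\,W}(\beta_n|x)=\tilde q_n(\alpha_n|x)\,(\alpha_n/\beta_n)^{\tilde\gamma_n(x)} .
$$

**Corollary 2.** *Suppose (H1), (H2), (C1) and (C2) hold.*

*(a) For $0<a_1<\dots<a_J$, the vector*
$$
\left\{\sqrt k\left(\frac{\tilde{\bar F}_n(a_jq(\alpha_n)|x)}{\bar F(a_jq(\alpha_n)|x)}-1\right)\right\}_{j\le J}
$$
*converges to a centered Gaussian vector with covariances $a_{j\wedge j'}^{1/\gamma(x)}$.*

*(b) If also $\sqrt k\sup_{y\ge q(\alpha_n)}|y\Lambda'(y)-1/\gamma(x)|\to0$ and $\beta_n/\alpha_n\to0$, then*
$$
\sqrt k\,(\tilde\gamma_n(x)-\gamma(x))\qquad\text{and}\qquad\frac{\sqrt k}{\log(\alpha_n/\beta_n)}\log\frac{\tilde q^{\,W}_n(\beta_n|x)}{q(\beta_n|x)}
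$$
*both converge in distribution to $\mathcal N(0,\gamma^2(x))$.*

## 4. Proofs

### 4.1. Preliminary results

Write $t_u=\Lambda(u)$. Let $W_{j,m}$ be the $j$th largest of $m$ independent standard exponential variables. By the representation of (Rényi, 1953), $(W_{j,m})_{j\le m}$ has the law of $(\sum_{i=j}^m\mathcal E_i/i)_{j\le m}$, where the $\mathcal E_i$ are independent standard exponential variables.

**Lemma 1.** *(i) $0\le\mathbb EW_{j,m}-\log(m/j)\le1/j$ and $\operatorname{var}W_{j,m}\le2/j$.*

*(ii) If $m\ge2r$, the total variation distance between $(t+W_{j,m})_{j\le r}$ and $(t'+W_{j,m})_{j\le r}$ is at most $\sqrt r\,|t-t'|$.*

**Proof.** Part (i) follows by comparing sums with integrals. For (ii), the first $r-1$ spacings are independent of $W_{r,m}$, so it suffices to compare $t+W_{r,m}$ with $t'+W_{r,m}$. The density of $W_{r,m}$ is $r\binom mr e^{-rw}(1-e^{-w})^{m-r}$. It is unimodal, and Stirling's formula bounds it by $r\{m/(2\pi r(m-r))\}^{1/2}\le\sqrt r$. The distance between two translates of a unimodal density is at most its maximum times the shift. ∎

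Let $\mathcal F_y$ be generated by $X_1,\dots,X_n$ and the indicators $1\{Y_i\le z\}$, $z\le y$, $i\le n$. Given the covariates, $(1\{Y_i>y\})_{i\le n}$ is a right-continuous Markov process in $y$ with finitely many states. Each $y_l$ is a stopping time, and the decisions taken at level $l$, including the choice of observations, are $\mathcal F_{y_l}$-measurable. The strong Markov property gives:

**(M)** Given $\mathcal F_{y_l}$, the responses exceeding $y_l$ are independent, with survival functions $\bar F(\cdot|X_i)/\bar F(y_l|X_i)$.

**Lemma 2.** *Under the assumptions of Theorem 1, let $e_\delta$ be the maximum of $|\Lambda(y_l)-l\log2|$ over the constructed thresholds with $V_l\le\delta$, or zero if there is none. Then*
$$
\mathbb P(V_{l_0}\le\delta,\ y_{l_0}\le u)\le3\sqrt{\delta/k},\qquad \mathbb E\big(e_\delta1\{y_{l_0}>u\}\big)\le16\sqrt{\delta/k}.
$$

**Proof.** We use $\kappa\delta\le\sqrt\delta/2\le1/4$ repeatedly.

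*First threshold.* Condition on covariates for which $V_{l_0}\le\delta$. The selected points lie within distance $h=\sqrt k/M_*\le\delta/(l_0\sqrt k)$ of $x$. By the quantile transformation, there are independent standard exponential variables $\mathcal E_i$ such that $Y_i>y$ if and only if $\mathcal E_i>\Lambda(y|X_i)$. Let $W$ be the $M_*$th largest of the selected $\mathcal E_i$. Lemma 1 yields
$$
\mathbb E|W-l_0\log2|\le3/\sqrt{M_*}\le3\sqrt{\delta/k}.
$$
If $y_{l_0}\le u$, then $W\le t_u+1$ by (H1). Since $l_0\log2\ge L/2-\log2\ge t_u+2$, Markov's inequality proves the first claim.

If $y_{l_0}>u$, then (3) and the monotonicity of order statistics give $|W-\Lambda(y_{l_0})|\le\kappa h(1+\Lambda(y_{l_0}))$. Hence $|W-\Lambda(y_{l_0})|\le2\kappa h(1+W)$. The expectation of this bound is at most $6\kappa l_0h\le3\sqrt{\delta/k}$. The first threshold thus contributes at most $6\sqrt{\delta/k}$.

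*Later thresholds.* Let $\chi_l$ indicate that $y_{l_0}>u$, that step 3 is performed at level $l$, and that $V_{l+1}\le\delta$. This variable is $\mathcal F_{y_l}$-measurable, and $\sum_l\chi_l/M_l\le\delta/k$.

On $\{\chi_l=1\}$, put $h=\sqrt k/M_l\le\delta$ and $\zeta_l=\Lambda(y_{l+1})-\Lambda(y_l)$. By (M), the selected variables $\Lambda(Y_i|X_i)-\Lambda(y_l|X_i)$ are conditionally independent and standard exponential. Let $W$ be their $M_l$th largest. Then (H1) gives $|\zeta_l-W|\le2\kappa hW$. By Lemma 1, the first two conditional moments of $W$ are at most 2 and 5. Therefore
$$
|\mathbb E(\zeta_l|\mathcal F_{y_l})-\log2|\le\frac1{M_l}+4\kappa h\le\frac{5\kappa\sqrt k}{M_l},\qquad
\operatorname{var}(\zeta_l|\mathcal F_{y_l})\le\frac4{M_l}+40\kappa^2h^2\le\frac{14}{M_l}.
$$
The conditional biases sum to at most $2.5\sqrt{\delta/k}$. By Doob's inequality, the martingale with increments $\chi_l\{\zeta_l-\mathbb E(\zeta_l|\mathcal F_{y_l})\}$ has expected maximal absolute value at most $2\sqrt{14\delta/k}\le7.5\sqrt{\delta/k}$. Adding the three contributions completes the proof. ∎

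### 4.2. Proof of Theorem 1

Condition on $\mathcal F_{y_{\hat l}}$, on the event $\{V\le\delta,\ y_{l_0}>u\}$. Put $s=s_{\hat l}$ and $t=\Lambda(y_{\hat l})$, and note that $s\ge k/\delta\ge2r$. We compare the two vectors on the scale of $\Lambda$. This suffices, because the map $w\mapsto q(e^{-w})$ sends $\Lambda(Z_j)$ to $Z_j$, and $(W_{j,\hat N})_j$ to a vector distributed as $(Y_j^*)_j$.

By (M) and (H1), the $s$ selected variables $\Lambda(Y_i)-t$ are independent. Their hazard rates $\rho_i$ satisfy $|\rho_i-1|\le\kappa\sqrt k/s\le1/4$. The divergence of the standard exponential law from the $i$th of these laws is
$$
\int_0^\infty e^{-w}\{\rho_i(w)-1-\log\rho_i(w)\}\,dw\le\kappa^2k/s^2 .
$$
These divergences sum to at most $\kappa^2\delta$. By Pinsker's inequality, $(\Lambda(Z_j))_{j\le r}$ is within distance $\kappa\sqrt\delta$ of $(t+W_{j,s})_{j\le r}$.

Given $W_{s+1,\hat N}=t'$, the vector $(W_{j,\hat N})_{j\le r}$ is distributed as $(t'+W_{j,s})_{j\le r}$. Since $\hat N=2^{\hat l}s$, Lemma 1(i) gives $\mathbb E|W_{s+1,\hat N}-\hat l\log2|\le3/\sqrt s$. By Lemma 1(ii), the distance between $(t+W_{j,s})_{j\le r}$ and $(W_{j,\hat N})_{j\le r}$ is then at most $\sqrt r\,(e_\delta+3\sqrt{\delta/k})$. Taking expectations and applying Lemma 2,
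$$
\Delta_n(r)\le\mathbb P(V>\delta)+3\sqrt{\delta/k}+\kappa\sqrt\delta+19\sqrt{\delta r/k}.
$$
The result follows because $r\ge k\ge1$ and $\kappa\ge1$. ∎

### 4.3. Proof of Theorem 2

We begin with three observations. First, $b_n$ is nonincreasing. The range $p>\bar F(u|x)$ therefore contributes a fraction at most $t_u/(L-\log A)=o(1)$ of $I_n(A)$. Second, right-continuity in $h$ gives $b_n(p)\nu_n(p,b_n(p))\ge\sqrt k$ whenever $b_n(p)$ is finite. Third, along a local alternative, $y\Lambda_n'(y)\to1/\gamma(x)$ as $n,y\to\infty$. By the mean value theorem, (1) for an estimator $\check q_n$ is then equivalent to
$$
\left\{\sqrt k\,\big(\Lambda_n(\check q_n(\tau_j\alpha_n))-L+\log\tau_j\big)\right\}_{j\le J}\xrightarrow{d}\mathcal N(0,\Sigma). \tag{5}
$$

**1 ⇒ 2.** Fix $0<\delta\le1/(4\kappa^2)$. Choose $A\ge1+2/\delta$ such that $\limsup I_n(A/2)\le\delta/100$, and define $l_1$ by $A\le A_{l_1}<2A$. Write $b_l=b_n(2^{-l})$. By monotonicity, and since $l_1\ge 2l_0-\log_2(2A)$, for large $n$ we have
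$$
B:=\sqrt k\sum_{l=l_0}^{l_1}b_l\le\frac{I_n(A/2)}{\log2}\le\frac\delta{48},\qquad \sqrt k\,l_0b_{l_0}\le2B .
$$
Each of the following four events has probability tending to one.

(a) *$R(q(2^{-l}),b_l)\ge\sqrt k/(2b_l)$ for all $l_0\le l\le l_1$.* These counts are binomial with means at least $\sqrt k/b_l$. By Chebyshev's inequality, the probability of an exception is at most $\sum_l4b_l/\sqrt k=4B/k$.

(b) *$R(-\infty,b_{l_0})\ge2^{l_0}\sqrt k/(4b_{l_0})$.* Since $l_0b_{l_0}\to0$, (3) gives $\nu_n(2^{-l_0},b_{l_0})\le2^{1-l_0}n\varphi_x(b_{l_0})$ for large $n$. The mean of the count is thus at least twice the stated bound, which tends to infinity.

(c) *$e_\delta\le k^{-1/4}$.* This follows from Lemma 2.

(d) *$R(y^+,h)\ge s_{l_1}$, where $y^+=q(2^{-l_1}e^{-k^{-1/4}})$ and $h=1/(2A\sqrt k)$.* By (H1) and (C1), the mean of this count is at least
$$
(1-o(1))A_{l_1}\nu_n(\alpha_n,h)\ge(1-o(1))A_{l_1}k .
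$$
As $s_{l_1}\le(A_{l_1}-1)k+1$, Chebyshev's inequality applies.

Assume that all four events occur. By (b), the integer $\lfloor\sqrt k/(4b_{l_0})\rfloor$ is admissible in step 1. Thus $M_*\ge\sqrt k/(8b_{l_0})$ and $V_{l_0}\le16B$.

Suppose that level $l<l_1$ is reached with $V_l\le\delta$ and that the construction does not stop there. By (c), $y_l\le q(2^{-l-1})$ for large $n$. By (a), the integer $\lfloor\sqrt k/(4b_{l+1})\rfloor$ is admissible in step 3, so $k/M_l\le8\sqrt k\,b_{l+1}$. By induction, no failure occurs up to level $l_1$, and $V_l\le24B\le\delta/2$ at each level $l\le l_1$ that is reached.

If $l_1$ is reached, then $y_{l_1}\le y^+$ by (c). Moreover $\sqrt k/s_{l_1}\ge h$, so (d) forces the construction to stop. In all cases $\hat l\le l_1$, and $V\le\delta/2+1/(A-1)\le\delta$.

**2 ⇒ 3.** For any event $G$, the data processing inequality gives
$$
P_n^{\otimes n}(G)\le\frac{n\,\mathrm{KL}(P_n,P)+\log2}{-\log P^{\otimes n}(G)} .
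$$
Hence $V\to0$ in probability along every local alternative. Since $\Delta_n(r)$ is nondecreasing in $r$, we may assume $r\ge k$. Now use (4), and apply Theorem 1 to $P_n$, letting first $n\to\infty$ and then $\delta\to0$.

**3 ⇒ 4.** Let $N\sim k/\alpha_n$ be deterministic, and let $i_j=\lfloor N\tau_j\alpha_n\rfloor+1$. By Lemma 1, $\mathbb EW_{i_j,N}=L-\log\tau_j+O(1/k)$. Rényi's representation gives
$$
k\operatorname{cov}(W_{i_j,N},W_{i_{j'},N})=k\sum_{i=i_j\vee i_{j'}}^N i^{-2}\to\Sigma_{j,j'} .
$$
Lyapunov's theorem then proves (5) for the empirical quantiles of an ideal sample of size $N$. This holds for every such sequence $N$, and hence for the ideal sample of size $\hat N$. Statement 3 transfers it to $\tilde q_n$.

**4 ⇒ 5** is immediate.

**5 ⇒ 1.** Let $g_n\ge0$ be continuous with compact support in $(t_u,\infty)$, and suppose that $\sup g_n\to0$ and $\int g_n=O(k^{-1/2})$. Define $P_n$ by keeping the law of $X$ and the conditional distributions below $u$, and setting
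$$
\Lambda_n(y|x')=\Lambda(y|x')+\int_{t_u}^{\Lambda(y)}\big(g_n(t)-d(x,x')\big)_+dt,\qquad y\ge u .
$$
The second and third requirements on a local alternative hold, with $\kappa'=\kappa+1$. In the notation of Gardes and Girard, $c$ and $\gamma$ are unchanged. The function $\varepsilon$ receives a continuous perturbation that vanishes for large $y$ and is uniformly Lipschitz in $x'$.

Given $X=x'$, the hazard rate of $\Lambda(Y)$ changes from $\rho$ to $\rho+\eta$, where $\eta=(g_n-d(x,x'))_+$. Wherever $\eta>0$, we have $\rho\ge1-\kappa\sup g_n$. The conditional divergence is
$$
\int P_n(\Lambda(Y)>t\,|\,x')\,\{(\rho+\eta)\log(1+\eta/\rho)-\eta\}\,dt\le\int P(\Lambda(Y)>t\,|\,x')\,\frac{\eta^2}{2\rho}\,dt .
$$
Consequently,
$$
n\,\mathrm{KL}(P_n,P)\le\frac{1+o(1)}2\int g_n^2(t)\;nP\big(D<g_n(t),\ Y>q(e^{-t})\big)\,dt. \tag{6}
$$

Suppose that (6) is bounded, and let $\check q_n$ be regular. Consider the statistics
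$$
U_n(\tau)=\sqrt k\,\{\Lambda(\check q_n(\tau\alpha_n))-L+\log\tau\},
$$
where $\Lambda$ is that of $P$. By (5), they have a centered Gaussian limit under $P$, with covariance $1/(\tau\vee\tau')$. Under $P_n$, (5) and $\int g_n=O(k^{-1/2})$ give $U_n(\tau)=O_P(1)$. Since $\sup g_n\to0$, it follows that the variables
$$
U_n(\tau)+\sqrt k\int_{t_u}^{L-\log\tau}g_n(t)\,dt
$$
have the same Gaussian limit under $P_n$.

The divergence decreases under measurable maps and is lower semicontinuous for weak convergence. So, if a statistic converges to $\mathcal N(0,v)$ under $P$ and to $\mathcal N(\mu,v)$ under $P_n$, then
$$
\mu^2/(2v)\le\liminf n\,\mathrm{KL}(P_n,P). \tag{7}
$$
We apply this along subsequences, taking $g_n=0$ elsewhere. Each function $g_n$ chosen below is bounded and monotone on an interval, and zero outside it. It is to be replaced by a continuous minorant supported inside the interval, with $L^1$ error $o(k^{-1/2})$. This leaves the limiting shifts unchanged and does not increase the integral in (6).

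*Necessity of (C1).* Suppose that $\nu_n(\alpha_n,\epsilon/\sqrt k)/k\to c<1$ along a subsequence. For fixed $z>0$, take $g_n=\epsilon k^{-1/2}1_{[L-z,L]}$. By (H1),
$$
\nu_n(e^z\alpha_n,\epsilon/\sqrt k)\le(1+o(1))\,e^z\,\nu_n(\alpha_n,\epsilon/\sqrt k),
$$
so (6) is at most $\epsilon^2ze^zc/2+o(1)$. The statistic $U_n(1)-U_n(e^z)$ has limiting variance $1-e^{-z}$ and shift $-\epsilon z$. Hence (7) gives $c\ge z/(e^z-1)$, which is false for small $z$.

*Necessity of (C2).* If (C2) fails, there is $c>0$ such that $\limsup I_n(A)>2c$ for every $A$. Fix $A>1/c$. Along a subsequence, we can choose $\theta_n\in(0,1]$ such that
$$
g_n(t)=\theta_nb_n(e^{-t})1_{[t_u,L-\log A]}(t)
$$
has integral $c/\sqrt k$. Indeed, the range $t<t_u$ is negligible, and (C1), already proved, gives $b_n(e^{-t})\le b_n(\alpha_n)\le2/\sqrt k$ for large $n$. The same bound shows that $\sup g_n\to0$.

As $g_n(t)\le b_n(e^{-t})$, the definition of $b_n$ implies
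$$
g_n(t)\,nP\big(D<g_n(t),\,Y>q(e^{-t})\big)\le\sqrt k .
$$
Thus (6) is at most $c/2+o(1)$. The statistic $U_n(A)$ has limiting variance $1/A$ and shift $-c$. Then (7) gives $c^2A\le c$, a contradiction. ∎

### 4.4. Proof of Corollary 1

As noted above, only $p\le\bar F(u|x)$ matters in $I_n(A)$. For $\alpha_n\le p\le\bar F(u|x)$ and $0<t\le1/\kappa$, (3) and the definition of $b_n$ give
$$
e^{-\kappa t(1+L)}\le\frac{\nu_n(p,t)}{np\,\varphi_x(t)}\le e^{\kappa t(1+L)},\qquad b_n(p)\le t+\frac{\sqrt k}{\nu_n(p,t)} . \tag{8}
$$

(a) Taking $t=h$ in (8) yields $\nu_n(p,h)\ge(1-o(1))kp/\alpha_n$. Since $h=o(k^{-1/2})$, (C1) follows. Moreover, $I_n(A)\le(1+o(1))(\sqrt k\,hL+1/A)$.

(b) Condition (C1) follows as in (a). There are $c,\xi>0$ such that $\varphi_x(\theta h)\ge c\theta^\xi\varphi_x(h)$ for all $0<\theta\le1$ and small $h$. For $p=v\alpha_n$, take $t=v^{-1/(2\xi)}h$ in (8). Then $\nu_n(p,t)\ge ck\sqrt v/2$ for large $n$, and integration in $dv/v$ gives $I_n(A)=O(\sqrt k\,h+A^{-1/2})$.

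(c) If $k=o((n\alpha_n)^{2/(\xi+2)})$, take $h=C(k/(n\alpha_n))^{1/\xi}$ with $C$ large. Then $\sqrt k\,h\to0$ and $h=o(1/\log n)$, so (b) applies. Conversely, suppose that $k\ge c(n\alpha_n)^{2/(\xi+2)}$ along a subsequence. Then $L/\sqrt k$ is bounded there, and (8) gives $\nu_n(\alpha_n,\epsilon/\sqrt k)\le C'\epsilon^\xi k$ for all $\epsilon\le1$. This contradicts (C1).

(d) Let $c_1t^{-a}\le-\log\varphi_x(t)\le c_2t^{-a}$ for small $t$. Put
$$
C_1=(c_1/2)^{1/a},\qquad C_2=(4c_2)^{1/a},\qquad w_0=\log(n\alpha_n),\qquad w=\log(np).
$$
If $C_0$ is large enough, then $\kappa C_2w^{-1/a}(1+L)\le w/4$ for all $w\ge w_0$. By (8), $\nu_n(p,C_1w^{-1/a})\le1$ and $\nu_n(p,C_2w^{-1/a})\ge e^{w/2}$. Hence
$$
C_1w^{-1/a}\le b_n(p)\le C_2w^{-1/a}+\sqrt k\,e^{-w/2}.
$$
Suppose that the condition in (d) holds. Then $\sqrt k\,w_0^{-1/a}\to0$, and so $ke^{-w_0/2}\to0$. The bound on $\nu_n$ gives (C1), and the upper bound on $b_n$ gives (C2). Conversely, since $w_0\to\infty$ and $L\to\infty$, the lower bound shows that, for each fixed $A$,
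$$
I_n(A)\ge(C_1-o(1))\sqrt k\int_{w_0}^{\log n}w^{-1/a}dw .
$$
So (C2) implies the condition in (d). ∎

### 4.5. Proof of Corollary 2

With probability tending to one, all the statistics involved depend only on $\hat N$ and on $O(k)$ largest values. By Theorem 2, it suffices to treat an ideal sample of deterministic size $N\sim k/\alpha_n$.

Part (a) is then the central limit theorem for multinomial counts, combined with $\bar F(a_jq(\alpha_n)|x)\sim a_j^{-1/\gamma(x)}\alpha_n$, which follows from (H2).

For (b), the derivative of $t\mapsto\log q(e^{-t})$ tends to $\gamma(x)$, and equals $\gamma(x)+o(k^{-1/2})$ uniformly in $t\ge L$. With $m=\lfloor N\alpha_n\rfloor$, Lemma 1 gives $W_{m+1,N}=L+O_P(k^{-1/2})$. The Hill estimator therefore equals
$$
\frac{\gamma(x)}m\sum_{j=1}^m(W_{j,N}-W_{m+1,N})+o_P(k^{-1/2}).
$$
By Rényi's representation, the sum is distributed as a sum of $m\sim k$ independent standard exponential variables. This proves the first limit. The second follows from
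$$
\log\frac{\tilde q_n^{\,W}(\beta_n|x)}{q(\beta_n|x)}=\log\frac{\tilde q_n(\alpha_n|x)}{q(\alpha_n|x)}+\big\{\tilde\gamma_n(x)-\gamma(x)+o(k^{-1/2})\big\}\log\frac{\alpha_n}{\beta_n},
$$
where the first term on the right is $O_P(k^{-1/2})$. ∎

## References

S.-K. Au and J.L. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. *Probabilistic Engineering Mechanics*, 16:263–277, 2001.

R. Beran. Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley, 1981.

M. Bladt, L. Glargaard and T. Henningsen. Conditional extreme value estimation for dependent time series. arXiv:2503.22366, 2025.

F.A. Bugni, I.A. Canay and D. Kim. Approximating an ideal experiment with induced order statistics. arXiv:2603.07255, 2026.

F. Cérou, P. Del Moral, T. Furon and A. Guyader. Sequential Monte Carlo for rare event estimation. *Statistics and Computing*, 22:795–808, 2012.

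A. Daouia, L. Gardes and S. Girard. On kernel smoothing for extremal quantile regression. *Bernoulli*, 19:2557–2589, 2013.

A. Daouia, G. Stupfler and A. Usseglio-Carleve. Inference for extremal regression with dependent heavy-tailed data. *The Annals of Statistics*, 51:2040–2066, 2023.

D.L. Donoho and R.C. Liu. Geometrizing rates of convergence, III. *The Annals of Statistics*, 19:668–701, 1991.

M. Falk, J. Hüsler and R.-D. Reiss. *Laws of Small Numbers: Extremes and Rare Events*, 2nd edition. Birkhäuser, 2004.

L. Gardes and S. Girard. Functional kernel estimators of conditional extreme quantiles. *Second International Workshop on Functional and Operatorial Statistics*, Santander, 2011. arXiv:1212.1076.

L. Gardes and S. Girard. Functional kernel estimators of large conditional quantiles. *Electronic Journal of Statistics*, 6:1715–1744, 2012.

L. Gardes, S. Girard and A. Lekina. Functional nonparametric estimation of conditional extreme quantiles. *Journal of Multivariate Analysis*, 101:419–433, 2010.

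L. Gardes and G. Stupfler. An integrated functional Weissman estimator for conditional extreme quantiles. *REVSTAT*, 17:109–144, 2019.

J. Hájek. A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14:323–330, 1970.

B.M. Hill. A simple general approach to inference about the tail of a distribution. *The Annals of Statistics*, 3:1163–1174, 1975.

S. Li and L. Peng. Time-varying tails: estimation, inference, and risk measurement. arXiv:2611.06005, 2026.

W.V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics*, 19:533–597, 2001.

A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4:191–231, 1953.

I. Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73:812–815, 1978.
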